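# The Optimal Population Size for Learning from Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population learning model of Kearns and Seung, a target function must be learned from the hypotheses of independent agents, each trained on $m$ examples. We determine the worst-case number of hypotheses required. For classes of VC dimension $d\ge3$ and variation separation $s$, it is of order
$$\min\left\{\frac{d\log(m/s)+\log(1/\delta)}{s^2},\ \left(\frac{\Theta(d)}{s}\right)^{d}\log\frac1\delta\right\}.$$
The original upper bound scaled as $s^{-4}$ and also depended on a log-loss bound and on the dimension of a class of induced distributions. Our second term is independent of $m$, although the metric entropy of that class can grow without limit. The lower bound is attained by the hyperplanes of a finite projective space. We also show that two examples per agent guarantee polynomial separation in VC dimension one, whereas in dimension two no number of examples guarantees any separation.

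**Keywords:** computational learning theory, population learning, VC dimension, minimax bounds

## 1. Introduction

Suppose that many agents each fit a consistent hypothesis to a private sample of $m$ examples and then discard the sample. Kearns and Seung (1995) asked how many of these hypotheses are needed to approximate the target to within $\epsilon$. Their answer is stated in terms of the *separation* $s$, the least variation distance between the hypothesis distributions of two targets that are $\epsilon$ apart. At constant confidence, their Theorems 3 and 4 place the population size between
$$\Omega\left(\frac1s\right)\qquad\text{and}\qquad O\left(\frac{\dim(\mathcal Q)\,M}{s^4}\log\frac Ms\right).\tag{1}$$
Here $\mathcal Q$ is the class of hypothesis distributions, $\dim(\mathcal Q)$ is its combinatorial dimension, and $M$ bounds the log-loss. They asked whether the dimension term can be controlled by the VC dimension of the target class, and they expected a lower bound containing a dimension term. Nakamura, Takeuchi and Abe (1998) later gave efficient distribution-free population learners for particular classes and agents. We know of no later general bound stated for this model.

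Two other lines of research bear on the question. The first is density estimation. Minimum distance estimates (Yatracos, 1985) and estimates built from tests (Le Cam, 1973; Birgé, 2006) need no bound on the log-loss; see Compton and Li (2026) for recent developments. Combined with Haussler's (1995) packing bound, they routinely improve (1) to $O(d\log(m/s)/s^2)$. We regard this as the bound to beat. These methods pay for the complexity of $\mathcal Q$, and they leave open whether the logarithm, or any dependence on $m$, is necessary.

The second line concerns votes of consistent hypotheses. Following Simon (2015), Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024) proved that the majority of three independent hypotheses has expected error $O(d/m)$. Rawal and Zhivotovskiy (2026) obtained the optimal high-probability bound. We borrow an argument from Aden-Ali et al., but we need to locate the target at the much finer scale $s/m$. A majority vote need not reach that scale with any number of voters.

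### 1.1. Overview of Results

Let $\ell^*(d,m,s,\delta)$ be the worst-case population size, at confidence $1-\delta$, over problems with VC dimension at most $d$, agent sample size $m$ and separation at least $s$. Put
$$\Lambda_K=\min\left\{\frac{d\log(m/s)+\log(1/\delta)}{s^2},\ \left(\frac{Kd}{s}\right)^{d}\log\frac1\delta\right\}.$$
Our main result (Theorems 1 and 2) is that there are absolute constants $c,C,s_0>0$ such that
$$c\,\Lambda_c\ \le\ \ell^*(d,m,s,\delta)\ \le\ C\,\Lambda_C\qquad\text{for all } d\ge3,\ m\ge1,\ s\le s_0,\ \delta\le\tfrac18 .$$
For each fixed $d$, this determines $\ell^*$ up to a constant factor, simultaneously in $m$, $s$ and $\delta$. When the first term is the smaller one in $\Lambda_c$, that factor is absolute.

The new parts are the second term of the upper bound and the whole of the lower bound. Together they show that the density estimation bound is optimal, logarithm included, until $m$ is very large. From then on a different algorithm beats it by an unbounded factor.

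Section 2 recalls the model, and Section 3 introduces the extremal class. Section 4 proves the two bounds. Section 5 answers, for arbitrary consistent agents, the question of Kearns and Seung of whether a large enough constant $m$ forces good separation. Section 6 lists open problems. All our results concern population size; we make no claims about running time.

## 2. The Model and Some Standard Tools

A *population learning problem* $(\mathcal F,D,m,A)$ consists of a class $\mathcal F$ of $\{0,1\}$-valued functions on $X$, a distribution $D$ on $X$, a sample size $m$, and a randomized *agent algorithm* $A$. The algorithm $A$ maps a labeled sample to a member of $\mathcal F$ consistent with it. The learner knows all four components. We identify functions with subsets of $X$.

For a target $f\in\mathcal F$, let $q_f$ be the distribution of the output of $A$ on $m$ independent examples drawn from $D$ and labeled by $f$. Let $\mathcal Q=\{q_f:f\in\mathcal F\}$. The *population size* $\ell(\epsilon,\delta)$ is the least number of independent draws from $q_f$ with which some learner, for every $f$, outputs $\hat f\in\mathcal F$ satisfying $D[f\Delta\hat f]\le\epsilon$ with probability at least $1-\delta$. Writing $V$ for variation distance, the *separation function* is
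$$\sigma_V(\epsilon,m)=\inf\{V(q_f,q_g): f,g\in\mathcal F,\ D[f\Delta g]\ge\epsilon\}.$$
The function $\sigma_{KL}$ is defined in the same way from the Kullback-Leibler divergence.

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We make the customary assumption that the suprema and selections below are measurable. This is automatic for countable classes.

We use three standard facts about a class of VC dimension at most $d$, where $d\ge1$.

* **Growth** (Sauer, 1972). The class induces at most $\Phi=\sum_{i\le d}\binom mi$ labelings of $m$ points. We have $\Phi\le\min\{2^m,(2m)^d\}$, and $\Phi\le(em/d)^d$ when $m\ge d$.
* **Packing** (Haussler, 1995). Under any distribution and for $0<r\le1$, a subclass whose members are pairwise at distance at least $r$ has size at most $e(d+1)(2e/r)^d$.
* **Consistency.** Under any distribution, the expected largest error of a function consistent with $j\ge0$ random examples is at most $C_0\sqrt{d/(j+1)}$. This is a weak form of the bound $O((d/j)\log(2j/d))$ for $j\ge d$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

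## 3. An Illustrative Example: Projective Hyperplanes

Finite geometries are a familiar source of extremal VC classes (see Alon, Moran, & Yehudayoff, 2016). Let $p$ be a prime and $d\ge3$. Let $X$ be the set of one-dimensional subspaces of $\mathbb F_p^{d+1}$, let $D$ be uniform, and let $\mathcal F$ be the class of hyperplanes. There are
$$N=\frac{p^{d+1}-1}{p-1}>p^d$$
points and equally many hyperplanes. Each hyperplane has measure
$$\rho=\frac{p^d-1}{p^{d+1}-1}\in\left[\frac1{2p},\frac1p\right],$$
and two distinct hyperplanes meet in measure $(p^{d-1}-1)/(p^{d+1}-1)\le\rho^2$.

The VC dimension is at most $d$. Indeed, $d+1$ points on a common hyperplane are linearly dependent, so one of them lies on every hyperplane containing the others.

Consider the *Gibbs agent*, which outputs a uniformly random consistent hyperplane, and let $G_f$ be its output distribution. Invertible linear maps preserve $D$ and act transitively on ordered pairs of distinct hyperplanes. Hence $G_f[h]$ takes one value when $h=f$ and one value when $h\ne f$.

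For fixed inputs, sum the reciprocal of the number of consistent hyperplanes over all targets. The result is the number of labelings of those inputs. Therefore
$$G_f[f]\le\Phi/N.\tag{2}$$

A Gibbs hypothesis is thus either the target or a uniformly random other hyperplane. When $m=\mu p\ge d$, the expected wait for the target is at least $(d/(e\mu))^d$, however large $p$ is. This is the source of the second term of $\Lambda_K$.

The Gibbs agent itself has very small separation. In Section 4.4 we modify it so that the separation becomes of order $\mu$ while the target remains hard to find.

## 4. The General Theory

In Sections 4.1–4.3 we fix a problem of VC dimension at most $d$ and a target $f$. We assume that $\sigma_V(\epsilon,m)\ge s$ and $0<s,\delta\le1/2$.

### 4.1. Selecting from a List

Once the learner has a short list containing a very good approximation to $f$, the method of Yatracos (1985) completes the task.

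**LEMMA 1** *Suppose the learner has a finite list $\mathcal L\subseteq\mathcal F$ containing some $g$ with $D[f\Delta g]\le s/(6m)$. Then $O(s^{-2}\log(|\mathcal L|/\delta))$ fresh hypotheses suffice to achieve error below $\epsilon$ with probability at least $1-\delta$.*

**Proof:** Running the agent on the same inputs under both targets shows that $V(q_f,q_g)\le mD[f\Delta g]\le s/6$.

For each pair in $\mathcal L$, fix an event attaining the variation distance between the two induced distributions. Let $\|\cdot\|$ denote the largest discrepancy on these events. By Hoeffding's inequality, the empirical distribution $\hat q$ satisfies $\|\hat q-q_f\|\le s/5$ with probability at least $1-\delta$.

Output the $\hat f\in\mathcal L$ minimizing $\|q_{\hat f}-\hat q\|$. Then
$$V(q_{\hat f},q_g)=\|q_{\hat f}-q_g\|\le2\|q_g-\hat q\|\le2(s/6+s/5).$$
Hence $V(q_{\hat f},q_f)\le 9s/10$, which implies $D[f\Delta\hat f]<\epsilon$. □

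A maximal $s/(6m)$-separated subset of $\mathcal F$ is such a list. By the packing bound,
$$\ell(\epsilon,\delta)=O\left(\frac{d\log(m/s)+\log(1/\delta)}{s^2}\right).\tag{3}$$
To go beyond (3), we will use the hypotheses themselves to build a list whose length does not depend on $m$.

### 4.2. The Region of Unanimous Error

For independent hypotheses $h_1,h_2,\ldots$ drawn from $q_f$, let
$$U_i=\bigcap_{j\le i}(h_j\Delta f)$$
be the set on which the first $i$ are all wrong. We begin with a variant of the joint-mistake lemma of Aden-Ali et al. (2024). The proof follows their conditioning argument, and we include it to cover randomized agents.

**LEMMA 2** *There is an absolute constant $C_1\ge1$ such that $\mathbf E\,D[U_3]\le C_1d/m$.*

**Proof:** Let $\pi(x)$ be the probability that a hypothesis errs at $x$. Fix $\theta\in(0,1)$ and suppose that $W=\{x:\pi(x)>\theta\}$ has positive measure.

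The number $J$ of an agent's examples in $W$ is binomial, so $\mathbf E[1/(J+1)]\le1/(mD[W])$. Given $J$, these examples are independent draws from $D[\cdot\mid W]$. The consistency bound and Jensen's inequality give
$$\theta\le\mathbf E\,D[h\Delta f\mid W]\le C_0\sqrt{d/(mD[W])}.$$
Thus $D[\pi>\theta]\le C_0^2d/(m\theta^2)$, and
$$\mathbf E\,D[U_3]=\int\pi^3\,dD=\int_0^13\theta^2D[\pi>\theta]\,d\theta\le3C_0^2d/m.\qquad\square$$

Below the scale $1/m$, an agent rarely sees any example in $U_i$. The rate at which $U_i$ shrinks depends on how many such examples are needed to force progress. The next lemma shows that $d$ are enough. Using exactly $d$, rather than a constant multiple of $d$, is what yields the optimal exponent.

Set
$$\eta=\frac1{2^{d+1}(d+1)}.$$
Given a distribution $P$ on $X$, call $h\in\mathcal F$ *remote* if $P[h(x)=f(x)]\le\eta$. Call a tuple of points *decisive* if no remote function agrees with $f$ on all its entries.

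**LEMMA 3** *For every $P$, a tuple of $d$ independent points from $P$ is decisive with probability at least $1/(2(d+1))$.*

**Proof:** Suppose not, and draw $x_0,\ldots,x_d$ independently from $P$. With probability greater than $1/2$, none of the $d+1$ subtuples of length $d$ is decisive. In that case no shorter subtuple is decisive either.

For each proper subset $I\subset\{0,\ldots,d\}$ such that $x_I$ is not decisive, select a remote $h_I$ that agrees with $f$ on $x_I$. Make this selection a function of $x_I$ alone.

For $i\notin I$, the point $x_i$ is independent of $x_I$. So the probability that $h_I$ is defined and agrees with $f$ at $x_i$ is at most $\eta$. There are $(d+1)2^d$ pairs $(I,i)$, so the probability that this happens for some pair is at most $1/2$.

With positive probability, then, every $h_I$ is defined and agrees with $f$ at $x_i$ exactly when $i\in I$. Together with $f$ itself, these functions shatter $d+1$ points. This is a contradiction. □

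**LEMMA 4** *Let $m\ge d$ and $0<a\le1$. There is an integer $k_0\le(Cd/a)^d$, depending only on $d$ and $a$, such that $D[U_{k_0}]\le a/m$ with probability at least $1/2$.*

**Proof:** The sequence $u_i=mD[U_i]$ is nonincreasing. Condition on $h_1,\ldots,h_i$ and suppose $u_i>0$.

Take $d$ disjoint blocks of $\lfloor m/d\rfloor\ge m/(2d)$ examples from the next agent's sample. Each block meets $U_i$ with probability at least
$$1-e^{-u_i/(2d)}\ge\frac{\min\{u_i,1\}}{4d}.\tag{4}$$
Given that all the blocks do, their first points in $U_i$ are independent draws from $P=D[\cdot\mid U_i]$. If these points are decisive, then $h_{i+1}$, being consistent, is not remote. It is therefore correct on more than an $\eta$ fraction of $U_i$. By Lemma 3,
$$\mathbf{Pr}[u_{i+1}\le(1-\eta)u_i\mid h_1,\ldots,h_i]\ge\frac{\min\{u_i,1\}^d}{K},\qquad K=2(d+1)(4d)^d.$$

Let $a_j=a(1-\eta)^{-j}$ for $j\ge0$. One such contraction takes the sequence out of $(a_j,a_{j+1}]$ permanently. The expected number of indices spent in this interval is therefore at most
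$$K(1+a_j^{-d})\le K\left(1+a^{-d}(1-\eta)^j\right).$$
At most $1+\eta^{-1}\log(4C_1d/a)$ of these intervals meet $(a,4C_1d]$. So the expected number of indices $i$ with $a<u_i\le4C_1d$ is at most
$$\tau=K\left(1+\eta^{-1}\log(4C_1d/a)+\eta^{-1}a^{-d}\right)\le(Cd/a)^d.$$

By Markov's inequality, this number is at most $4\tau$ with probability at least $3/4$. By Lemma 2, $u_3\le4C_1d$ with probability at least $3/4$. When both events hold, $u_{k_0}\le a$ for $k_0=3+\lceil4\tau\rceil$. □

### 4.3. An Upper Bound on Population Size

**THEOREM 1** *Let $(\mathcal F,D,m,A)$ be any population learning problem with VC dimension at most $d$ and $\sigma_V(\epsilon,m)\ge s$, where $0<s,\delta\le1/2$. If $d\ge3$, then*
$$\ell(\epsilon,\delta)\le C\min\left\{\frac{d\log(m/s)+\log(1/\delta)}{s^2},\ \left(\frac{Cd}{s}\right)^{d}\log\frac1\delta\right\}.$$
*If $d\le2$, then $\ell(\epsilon,\delta)\le Cs^{-2}\log(1/(s\delta))$.*

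**Proof:** The first term is (3). When $m<d$, the bound (3) also implies the other claims, so assume $m\ge d$.

Let $a=s/42$ and take $k_0$ from Lemma 4. Draw three groups of $k_0\lceil\log_2(9/\delta)\rceil$ hypotheses each. Their total number $k$ is at most $(Cd/s)^d\log(1/\delta)$. Let $v$ be the majority vote of all $k$, with ties broken arbitrarily. Define the *contested region*
$$R=\{x:\text{each of the two labels receives at least three votes at }x\}.$$
The learner can compute both $v$ and $R$.

*The vote is accurate outside $R$.* Apply Lemma 4 to independent batches of $k_0$ hypotheses. With probability at least $1-\delta/3$, each of the three groups is unanimously wrong on measure at most $a/m$. If $x\notin R$ and $v(x)\neq f(x)$, then at most two hypotheses are correct at $x$, so some group is unanimously wrong there. Hence
$$D[(v\Delta f)\setminus R]\le3a/m.\tag{5}$$

*The region $R$ is small.* At each point of $R$, some three hypotheses are all wrong. Lemma 2 gives $\mathbf E\,D[R]\le k^3C_1d/m$. So with probability at least $1-\delta/3$,
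$$D[R]\le\frac{3C_1k^3d}{\delta m}.\tag{6}$$
If (6) fails, the learner stops with an arbitrary output.

*The list.* Let
$$\mathcal G=\{g\in\mathcal F:D[(v\Delta g)\setminus R]\le3a/m\}.$$
If $\mathcal G$ is empty, the learner again stops. Otherwise let $\mathcal L$ be a maximal subset of $\mathcal G$ with pairwise distances greater than $7a/m=s/(6m)$. Under (5) we have $f\in\mathcal G$, so $\mathcal L$ satisfies the hypothesis of Lemma 1.

Two members of $\mathcal L$ differ on measure at most $6a/m$ outside $R$, and hence on measure greater than $a/m$ inside $R$. If $|\mathcal L|>1$, apply the packing bound to $D[\cdot\mid R]$ with $r=a/(mD[R])$. By (6), the factor $m$ cancels, and
$$\log|\mathcal L|=O\left(d\log\frac{kd}{s\delta}\right).$$

Now apply Lemma 1 with failure probability $\delta/3$. The total number of hypotheses is
$$k+O\left(\frac d{s^2}\log\frac{kd}{s\delta}\right)\le\left(\frac{Cd}s\right)^d\log\frac1\delta+O\left(\frac{d^2\log(d/s)+d\log(1/\delta)}{s^2}\right).$$
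For $d\ge3$, the last term is $O((d/s)^3\log(1/\delta))$ and is absorbed by the first. For $d\le2$, the sum is $O(s^{-2}\log(1/(s\delta)))$. □

The first stage uses only the predictions of the hypotheses, and it does not require knowledge of $A$.

Kearns and Seung also state their bound with $\sigma_{KL}^{-2}$ in place of $s^{-4}$. Standard tools improve that form too. Let $H^2\le 2V$ be the squared Hellinger distance and $\sigma_H$ its separation function. Given a list with a member within $H^2\le c\sigma_H$ of $q_f$, the Le Cam–Birgé procedure selects one within $H^2<\sigma_H$ from $O(\log(|\mathcal L|/\delta)/\sigma_H)$ draws (Birgé, 2006). When log-likelihood ratios are at most $M$, with $M\ge1$, we have $KL\le CMH^2$ (Birgé & Massart, 1998). The argument for (3) then gives
$$\ell(\epsilon,\delta)=O\left(\frac M{\sigma_{KL}}\left(d\log\frac{2mM}{\sigma_{KL}}+\log\frac1\delta\right)\right).$$

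### 4.4. A Matching Lower Bound on Population Size

**THEOREM 2** *Let $d\ge3$, $m\ge1$ and $0<s\le1/280$. There are a problem $(\mathcal F,D,m,A)$ and an $\epsilon>0$, with $D$ uniform on a finite set, VC dimension at most $d$ and $\sigma_V(\epsilon,m)\ge s$, such that for all $0<\delta\le1/8$,*
$$\ell(\epsilon,\delta)\ge c\min\left\{\frac{d\log(m/s)+\log(1/\delta)}{s^2},\ \left(\frac{cd}{s}\right)^{d}\log\frac1\delta\right\}.$$

**Proof:** By Bertrand's postulate there is a prime $p$ with $m/(14s)\le p\le m/(7s)$. Put $\mu=m/p$. Then
$$7s\le\mu\le14s\le1/20,\qquad p\ge20.$$
Take the hyperplane class of Section 3 and $\epsilon=\rho/2$. Distinct hyperplanes are at distance at least $2(\rho-\rho^2)>\epsilon$, so the learner must identify the target exactly.

*The agent.* Following Singer (1938), identify $X$ with the group $\mathbb F_{p^{d+1}}^*/\mathbb F_p^*$. Every hyperplane has the form $\{x:\mathrm{Tr}(yx)=0\}$ for a unique $y\in X$. So for any one hyperplane $B$, the translates $yB$ list each hyperplane exactly once.

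Let $\omega$ generate the field over $\mathbb F_p$, and let $W$ be the span of $1$ and $\omega$. If $zW=W$, then $z=z_0+z_1\omega$ with $z_0,z_1\in\mathbb F_p$, and $z\omega\in W$. Since $\omega^2\notin W$, this forces $z_1=0$. The translates of the projective line defined by $W$ are therefore distinct, and any two share at most one point.

Choose a set $T$ of $t=\lfloor p/4\rfloor$ points on this line, and a hyperplane $B\supseteq T$. Then
$$|T\cap zT|\le1\ \text{ for }z\in X\setminus\{1\},\qquad t\ge5,\qquad\tfrac1{10}\le t\rho\le\tfrac14.\tag{7}$$

The agent acts as follows. If exactly one of its $m$ examples is positive, say $x$, it picks $b\in T$ uniformly and *proposes* the hyperplane $xb^{-1}B$, which contains $x$. If the proposal is consistent with the sample, the agent outputs it. In every other case it runs the Gibbs algorithm.

*The proposals.* Let $\mathcal E$ be the event that exactly one example is positive. Its probability $w=m\rho(1-\rho)^{m-1}$ satisfies $0.475\mu\le w\le\mu$.

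For $h=yB$, define $Z_f(h)=|yT\cap f|$. Given $\mathcal E$, the positive example is uniform on $f$, so the proposal has distribution
$$\nu_f[h]=\frac{Z_f(h)}{t\rho N}.$$
For any targets $f$ and $g$,
$$\frac1N\sum_hZ_f(h)Z_g(h)=\sum_{b,b'\in T}D[b^{-1}f\cap b'^{-1}g].$$
A term on the right equals $\rho$ if its two hyperplanes coincide, and is at most $\rho^2$ otherwise. Writing $g=zf$, they coincide exactly when $b'=zb$. This happens $t$ times if $f=g$, and by (7) at most once if $f\ne g$. Consequently
$$N\sum_h\nu_f[h]^2\le1+\frac1{t\rho}\le11,\qquad\sum_h\nu_f[h]Z_g(h)\le\frac1t+t\rho\le\frac12\quad(g\ne f).\tag{8}$$

*The output distribution.* Write $q_f=G'_f+\alpha_f+r_f$. The three measures correspond, in order, to the failure of $\mathcal E$, an accepted proposal, and a rejected proposal.

Given $\mathcal E$ and the proposal, the other examples are independent and uniform outside $f$. So rejection has probability at most $m\rho/(1-\rho)\le1/10$, and
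$$0.9\,w\nu_f\le\alpha_f\le w\nu_f,\qquad r_f[\mathcal F]\le w/10.\tag{9}$$

The symmetry argument of Section 3 applies to the Gibbs algorithm on $\mathcal E$ and on its complement separately. On the complement, it shows that $G'_f[h]$ has a single value $\lambda$ for all pairs $h\ne f$. Also $G'_f[f]\ge\lambda$, because the target is always consistent. The measure $r_f$ is dominated by the Gibbs output on $\mathcal E$, which has total mass $w$, so
$$r_f[h]\le\frac w{N-1}\qquad(h\ne f).\tag{10}$$

*Separation.* For $f\ne g$, let $Y=\{h:Z_g(h)=0\}$. Since $Z_g(g)=t$, we have $g\notin Y$, and so $G'_f[Y]\ge\lambda|Y|=G'_g[Y]$. Moreover $\alpha_g[Y]=0$, while $\nu_f[Y]\ge1/2$ by (8) and Markov's inequality. By (9),
$$q_f[Y]-q_g[Y]\ge0.45w-0.1w\ge\mu/7\ge s.$$
Thus $\sigma_V(\epsilon,m)\ge s$.

*The target is rarely output.* The agent commutes with translations, so $\gamma=q_f[f]$ does not depend on $f$. By (2) and (9),
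$$\gamma\le G_f[f]+w\nu_f[f]\le\frac{\Phi+m}N\le\frac{2\Phi}{p^d}.\tag{11}$$
In particular, $\gamma\le2(2\mu)^d\le\mu^2$.

*Other outputs carry little information.* Let $\tilde q_f$ be $q_f$ conditioned on $h\ne f$, and let $\bar q$ be uniform on $\mathcal F$. For $h\ne f$, write $q_f[h]=\lambda+\xi(h)$. By (8)–(10),
$$N\sum_{h\ne f}\xi(h)^2\le2w^2\left(11+\frac N{N-1}\right)\le26\mu^2.$$
A sum of squared deviations is smallest about the mean, so
$$\sum_{h\neq f}\left(\tilde q_f[h]-\frac1{N-1}\right)^2\le\frac1{(1-\gamma)^2}\sum_{h\ne f}\xi(h)^2.$$
Using $N-1\ge p^2$, we obtain
$$\chi^2(\tilde q_f\|\bar q)=N\sum_h\tilde q_f[h]^2-1\le\frac1{N-1}+\frac{26\mu^2}{(1-\gamma)^2}\le28\mu^2.\tag{12}$$
The $\chi^2$ divergence bounds both $KL(\tilde q_f\|\bar q)$ and $\sum_h(\sqrt{\tilde q_f[h]}-\sqrt{\bar q[h]})^2$.

Now consider any learner that uses $\ell$ hypotheses and fails with probability at most $\delta$ on every target.

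*Two targets.* Let $f\neq g$. By (12) and the triangle inequality for Hellinger distance, the affinity of $q_f$ and $q_g$ satisfies
$$\sum_h\sqrt{q_f[h]q_g[h]}\ge(1-\gamma)(1-56\mu^2)\ge1-57\mu^2.$$
Le Cam's inequality states that the two error probabilities of a test based on $\ell$ draws sum to at least half the $2\ell$-th power of the affinity. Thus $4\delta\ge(1-57\mu^2)^{2\ell}$, which gives
$$\ell\ge c\,s^{-2}\log(1/\delta).\tag{13}$$

*All targets.* Choose $f$ uniformly. The event that none of the hypotheses equals $f$ has probability $(1-\gamma)^\ell$ for every $f$. Conditioned on this event, $f$ is still uniform, and the hypotheses are independent draws from $\tilde q_f$. By (12), their mutual information with $f$ is then at most $28\mu^2\ell$.

If $28\mu^2\ell\le\frac14\log N$, Fano's inequality makes the conditional failure probability at least $1/2$. In that case $\delta\ge\frac12(1-\gamma)^\ell$. Since $m/s\le14p\le p^2$, we also have $\log N\ge\frac d2\log(m/s)$. Hence
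$$\ell\ge c\min\left\{\frac{d\log(m/s)}{s^2},\ \frac{\log(1/\delta)}\gamma\right\}.\tag{14}$$

If $m\ge d$, then (11) gives $1/\gamma\ge\frac12(d/(14es))^d$. If $m<d$, it gives
$$1/\gamma\ge\tfrac12(p/2)^d\ge c\,dp^2\log p\ge c\,ds^{-2}\log(m/s),$$
so the second entry of (14) can be dropped. In either case, averaging (13) and (14) proves the theorem. □

In this construction $\mathcal Q$ consists of more than $p^d$ distributions, whose pairwise variation and Hellinger distances are all $\Theta(s)$. For fixed $d$ and $s$, both its global and its local metric entropy at this scale tend to infinity with $m$. The second term of Theorem 1 therefore does not follow from entropy bounds on $\mathcal Q$.

Inequality (13) also shows that the additive $\log(1/\delta)$ printed in the original upper bound must carry a factor of order at least $s^{-2}$.

## 5. Agent Sample Size and Separation

Theorem 1 is useful whenever the separation can be bounded from below. Kearns and Seung (Section 4.2) asked whether there is a threshold, depending only on $\mathcal F$ and $D$, such that every $m$ above it gives $\sigma_V(\epsilon,m)\ge\epsilon^2$ or a similar bound. For arbitrary consistent agents, the answer changes between VC dimensions one and two.

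### 5.1. Dimension One with Any Agent and Any Distribution

For initial intervals of $[0,1]$ under the uniform distribution, with $m=2$ and any agent, Kearns and Seung obtained a population size of order $\epsilon^{-8}\log(1/\epsilon)$. We extend their idea of trapping a test point between two examples, and obtain the optimal rate.

**THEOREM 3** *Let $m\ge2$, $\epsilon\le1/(6m)$ and $\delta\le1/8$. Every problem of VC dimension one satisfies $\sigma_V(\epsilon,m)\ge(m\epsilon)^2/192$ and*
$$\ell(\epsilon,\delta)=O\left(\frac{\log(1/\delta)}{(m\epsilon)^4}\right).$$
*For initial intervals under the uniform distribution, some agent requires a population of this order.*

**Proof:** Let $\Delta=f\Delta g$ have measure at least $\epsilon$. The sets $I_h=\{x\in\Delta:h(x)=g(x)\}$, for $h\in\mathcal F$, include $\emptyset$ and $\Delta$. They form a chain, since otherwise two points would be shattered. Write $x\preceq y$ if every $I_h$ containing $y$ contains $x$. This is a total preorder on $\Delta$.

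Run the agent on common inputs under $f$ and under $g$, obtaining $h$ and $h'$. Couple the runs so that $h=h'$ when no input lies in $\Delta$. Independently draw $x_0$ from $D[\cdot\mid\Delta]$.

An input $x\succeq x_0$ forces $x_0\in I_{h'}$, and an input $x\preceq x_0$ forces $x_0\notin I_h$. So $\mathbf 1[x_0\in I_{h'}]-\mathbf 1[x_0\in I_h]$ is never negative, and it equals $1$ when $x_0$ lies weakly between two inputs.

As in (4), at least two inputs lie in $\Delta$ with probability at least $(m\epsilon/8)^2$. By exchangeability, $x_0$ then lies between the first two with probability at least $1/3$. Hence for some fixed $x$, the probabilities of $\{h:h(x)=1\}$ under $q_f$ and $q_g$ differ by at least $s=(m\epsilon)^2/192$.

Theorem 1 now gives the upper bound up to a logarithm, and the form of these events removes it. They make up the dual class, which has VC dimension at most three (Assouad, 1983). So $O(s^{-2}\log(1/\delta))$ hypotheses estimate all their probabilities to within $s/3$ (Talagrand, 1994). Any $\hat f$ matching these estimates to within $s/3$ has error below $\epsilon$.

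For the lower bound, take thresholds $f=0$ and $g=\beta=3\epsilon$, and rescale the gap between them to $[0,1]$. On samples labeled by $f$ or $g$, let the agent output the following threshold:

* a uniform point of the gap, if no example lies there;
* the largest example in the gap, if the examples there are positive;
* $1-\zeta$ times the smallest example in the gap, if they are negative.

The density of $q_g$ at $t$ is $(1-\beta)^m+m\beta(1-\beta+\beta t)^{m-1}$. As $\zeta\to0$, the density of $q_f$ converges in $L^1$ to its reflection under $t\mapsto1-t$. The density and its reflection are both at least $1/2$, and they differ by at most $(m\beta)^2$.

For small $\zeta>0$, the affinity is therefore at least $1-(m\beta)^4$. No function is within $\epsilon$ of both targets, so Le Cam's inequality completes the proof. □

### 5.2. Intervals with Any Agent Sample Size

**THEOREM 4** *Let $\mathcal F$ be the class of closed subintervals of $[0,1]$, and let $D$ be uniform. For every $m$ there is a consistent agent with $\sigma_V(1/(2m),m)=0$. For this agent, $\ell(\epsilon,\delta)=\infty$ whenever $\epsilon<1/(4m)$ and $\delta<1/2$.*

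**Proof:** Let $\beta=1/(4m)$. For $v\in[0,1]^2$, put $h_v=[\frac13-\beta v_1,\ \frac23+\beta v_2]$. The targets $f=h_{(0,0)}$ and $g=h_{(1,1)}$ differ on two strips of length $\beta$. Give each strip a coordinate in $[0,1]$ that increases away from $f$. We construct an agent with $q_f=q_g$.

A sample that misses both strips is labeled identically by $f$ and $g$. On such a sample the agent outputs $f$.

For a sample labeled by $f$ that meets strip $i$, let $t_i$ be the smallest coordinate of an example there. On the event that only strip $i$ is met, $t_i$ has subprobability density
$$m\beta(1-\beta-\beta t)^{m-1}\ge1/8.$$
On the event that both strips are met, it has subprobability density
$$m\beta\left[(1-\beta t)^{m-1}-(1-\beta-\beta t)^{m-1}\right]\le1/16.$$

Set $z_i=(t_i+t_i^2)/2$, which is almost surely smaller than $t_i$. This change of variable is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$. So the corresponding densities $\varphi$ and $\psi$ of $z_i$ satisfy $\varphi\ge1/12$ and $\psi\le1/8$.

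The agent outputs $h_v$, with $v$ chosen as follows.

* If both strips are met, it picks $i$ uniformly, sets $v_i=z_i$, and sets the other coordinate to $0$.
* If only strip $i$ is met, it sets the other coordinate to $1$. It sets $v_i=z_i$ with probability $\psi(1-z_i)/(2\varphi(z_i))\le3/4$, and $v_i=0$ otherwise.

This output is consistent. The resulting measure on $v$ has density $\psi(z)/2$ on the edges $(z,0)$ and $(0,z)$. It has density $\psi(1-z)/2$ on the edges $(z,1)$ and $(1,z)$, and equal atoms at $(0,1)$ and $(1,0)$. It is therefore invariant under $v\mapsto(1,1)-v$.

On a sample labeled by $g$ that meets a strip, the agent replaces each coordinate $t$ by $1-t$, computes $v$ by the same rule, and outputs $h_{(1,1)-v}$. This output is also consistent. The two rules never conflict, since a sample meeting a strip cannot agree with both $f$ and $g$. On all remaining samples, including the null set with an example at a strip endpoint, the agent outputs any consistent interval.

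By the invariance, $q_f=q_g$, although $D[f\Delta g]=1/(2m)$. □

## 6. Future Research

* **The remaining gaps.** The constants in the base of $(\Theta(d)/s)^d$ differ between Theorems 1 and 2. For $d\le2$, we do not know whether the factor $\log(1/s)$ in Theorem 1 is needed.
* **Individual problems.** Our bounds are optimal in the worst case over problems with given parameters. A particular problem can be much easier, and a characterization of each problem up to constants would require more than $d$, $m$ and $s$.
* **Natural agents.** The agent of Theorem 4 is designed to conceal the target. Which conditions on an agent exclude this behavior, and when does the Gibbs agent have polynomial separation?
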